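# Graph Neural Networks on Perturbed Grids: How Much Noise Makes a Random Geometric Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless policies based on Graph Neural Networks (GNNs) have been trained and tested on grids perturbed by Gaussian noise, as a stand-in for Random Geometric Graphs (RGGs). We determine how much noise makes the two graph models indistinguishable. With $n$ nodes, unit grid spacing and a fixed connection radius, the threshold for the standard deviation $\sigma$ is $n^{1/4}$ throughout the subcritical phase of percolation and $n^{1/2}$ throughout the supercritical phase. Between these scales, a supercritical network reveals its origin to a sum-pooled GNN only when the depth exceeds the order $\sigma^2/\sqrt n$. A network of constant width attains this bound. We also compute the leading bias of a local policy evaluated on a perturbed grid.

## 1. Introduction

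A GNN resource allocation policy can be trained on one wireless network and run on another [1]. Garcia Camargo, Wang and Ribeiro [2] study this transfer on sparse RGGs by comparing them with grids. They treat an RGG as a grid with Gaussian noise added to the node positions, and generate their data in this way. Their later papers [3, 4] keep the construction, and [3] reports that performance depends on the noise level used in training.

An RGG, however, has independent uniform nodes, while a perturbed grid has suppressed density fluctuations on scales beyond $\sigma$. A GNN does not see the coordinates. We therefore ask: *how much noise is needed before the graph itself forgets the grid, and how deep must a GNN be to notice when it has not?*

The closest results concern positions. Ghosh, Miyoshi and Shirai [5] show that Gaussian perturbed lattice networks converge locally to Poisson networks as $\sigma\to\infty$. The bounds of Han and Niles-Weed [6] for permutation mixtures (see also Roos [7]) imply that the whole unlabelled point sets are indistinguishable when $\sigma\gg\sqrt n$. Peres and Sly [8] and Yakir [9] study inference from perturbed lattice points at a fixed noise level. Wang et al. [10] report graph-level signatures of suppressed density fluctuations. We know of no previous threshold for the graph.

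We find that the answer changes at the percolation threshold (Theorem 3). Above it, the graph alone separates the models whenever $\sigma\ll\sqrt n$, so coordinates would not improve the threshold. Below it, noise $\sigma\gg n^{1/4}$ defeats every test on the graph. We also give matching bounds for GNNs of each depth (Theorems 1 and 2).

## 2. Resource Allocation on Perturbed Grids

We place $n=L^2$ nodes on the torus $\mathbb R^2/L\mathbb Z^2$ and join two nodes when their distance is at most a fixed $r>0$. The adjacency matrix is $\mathbf S$. Nodes carry i.i.d. inputs, independent of their positions. Constants $c,C$ depend only on $r$ unless stated otherwise.

### 2.1 Graph Neural Networks

A $K$-layer GNN computes
$$\mathbf x_l=\Theta_l(\mathbf x_{l-1},\mathbf S\mathbf x_{l-1}),\qquad l=1,\dots,K,$$
where each $\Theta_l$ is a measurable map applied at every node. Its *width* is the number of features per node. Its *pooled output* is the sum of the final scalar features. A graph filter of higher order counts as several layers.

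**Definition 1.** A *$K$-local statistic* is a sum $F=\sum_i\psi_i$, where $\psi_i$ is a common function of the inputs and relative positions of the nodes within distance $Kr$ of node $i$. This function is bounded on configurations of at most $n$ nodes, with a bound that may depend on $n$.

Examples are bounded pooled GNN outputs, including those with distance-dependent edge weights, and total rewards of GNN policies under finite-range interference.

### 2.2 Random Geometric Graphs

Under $\mathbb P_\sigma$, the node with label $z\in\mathbb Z^2/L\mathbb Z^2$ is at $X_z=z+\sigma\eta_z$, where the $\eta_z$ are independent standard Gaussian vectors. Under $\mathbb P_\infty$ the nodes are independent and uniform, which gives the RGG. Let $G$ be the unlabelled, unweighted graph, and set
$$\Delta_n(\sigma)=d_{\rm TV}\big(\mathbb P_\sigma(G\in\cdot),\ \mathbb P_\infty(G\in\cdot)\big).$$
The limiting mean degree of the RGG is $\lambda=\pi r^2$. We write $\lambda_c\approx4.51$ for its critical value in planar continuum percolation [11].

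## 3. Transferability between Perturbed Grids and Random Geometric Graphs

We first bound the change in any local performance measure by a multiple of its own standard deviation. No smoothness of the policy is required.

**Theorem 1.** If $1\le K\le c\sigma$ and $\sigma\le\sqrt n$, then every $K$-local statistic satisfies
$$|\mathbb E_\sigma F-\mathbb E_\infty F|\le C\,\frac{K\sqrt n}{\sigma^2}\sqrt{\operatorname{Var}_\infty F}.$$

*Proof.* See Appendix A.2.

When the network percolates, a GNN that sees only the unweighted graph attains this bound.

**Theorem 2.** Suppose that $\lambda>\lambda_c$ and $K\ge2$, or that $\lambda$ is arbitrary and $K=2$. There is a $K$-layer GNN of width at most $C$, with i.i.d. inputs taking five values, whose pooled output satisfies
$$\mathbb E_\infty F-\mathbb E_\sigma F\ge c\,\frac{K\sqrt n}{\sigma^2}\sqrt{\operatorname{Var}_\sigma F+\operatorname{Var}_\infty F}>0$$
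whenever $K\le c\sigma$ and $\sigma\le c\sqrt n$. The network and its input law depend only on $K$ and $r$.

*Proof.* See Appendix A.3.

Suppose $\lambda>\lambda_c$ and $n^{1/4}\ll\sigma\ll n^{1/2}$. By these two theorems, a pooled GNN can separate the models by a diverging number of standard deviations if and only if $K\gg\sigma^2/\sqrt n$.

Our main result allows arbitrary tests on the graph.

**Theorem 3.** Fix $\lambda\ne\lambda_c$ and define
$$\sigma_n^*=\begin{cases}n^{1/4},&\lambda<\lambda_c,\\ n^{1/2},&\lambda>\lambda_c.\end{cases}$$
Then $\Delta_n(\sigma_n)\to1$ if $\sigma_n/\sigma_n^*\to0$, and $\Delta_n(\sigma_n)\to0$ if $\sigma_n/\sigma_n^*\to\infty$.

*Proof.* See Appendix A.4.

In a percolating network, the noise must therefore move nodes across the whole deployment region. The harder half of the theorem is subcritical indistinguishability. It has to cover rare components of logarithmic size, at every mean degree below $\lambda_c$.

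## 4. Application to Power Allocation

For a fixed policy, the bias has a simple form.

**Proposition 1.** Fix $K$ and a uniformly bounded local reward $\psi$. Let $U(\nu)$ be its expected total per unit area in a planar Poisson network of intensity $\nu$. For $1\le\sigma\le\sqrt n$,
$$\frac{\mathbb E_\sigma F-\mathbb E_\infty F}{n}=-\frac{U''(1)}{8\pi\sigma^2}+O_{K,\psi}(\sigma^{-3}+n^{-1}).$$

*Proof.* See Appendix A.2.

For example, let each node transmit with probability $p$ and succeed if no neighbor transmits. Then $U(\nu)=\nu pe^{-\nu p\lambda}$. For $\lambda\ge1$ the best choice is $p=1/\lambda$, which gives $U''(1)=-U(1)$. For $1\ll\sigma\ll\sqrt n$, the perturbed grid overstates this throughput by a relative amount asymptotic to $1/(8\pi\sigma^2)$.

## 5. Concluding remarks

We determined the noise needed to turn a grid graph into an RGG at every noncritical mean degree, and the depth at which pooled GNNs detect the difference. The case $\lambda=\lambda_c$ remains open. Subcritical indistinguishability is proved only for unweighted graphs. The network in Theorem 2 uses thresholds, products and quotients, and we do not know whether the Lipschitz architectures of [2] attain the same bound.

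## A. Appendix

### A.1 Comparison with a Poisson Process

Let $\phi_z$ be the density of $X_z$. Put $\tau=\min(\sigma,L)$, $\rho=\sum_z\phi_z$ and $\Gamma(x,y)=\sum_z\phi_z(x)\phi_z(y)$. For $1\le\sigma\le\infty$, Poisson summation gives
$$\phi_z\le C\tau^{-2},\qquad |\rho-1|\le Ce^{-\sigma^2},\qquad \Gamma(x,y)=\big(1+O(e^{-\sigma^2})\big)\sum_{m\in L\mathbb Z^2}\frac{e^{-|x-y-m|^2/4\sigma^2}}{4\pi\sigma^2},\tag{1}$$
with $\Gamma=1/n$ when $\sigma=\infty$.

We write $\mathsf P,\mathsf E$ for a unit Poisson process with inputs, and $\|\cdot\|_p$ for the corresponding norms. We use the Mecke formula and the Harris and Poincaré inequalities for Poisson processes [12].

We also use the Fock representation [12, Ch. 18]. For square-integrable $f$, the expectation of $f$ under intensity $1+u$ is $\sum_j\frac1{j!}\int (T_jf)\,u^{\otimes j}$, with symmetric kernels $T_jf$. For functions of the positions, $\mathsf E[fg]=\sum_j\frac1{j!}\int T_jf\,T_jg$.

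The first lemma is a version of the symmetric polynomial estimates in [6, 7].

**Lemma 1.** Let $b_z,\beta$ be bounded real functions with $\sum_zb_z^2\le\alpha^2$ and $|\beta+\sum_zb_z|\le\alpha$ everywhere. Define symmetric kernels $\kappa_j$ by expanding
$$e^{\int\beta\,du}\prod_z\Big(1+\int b_z\,du\Big)=\sum_j\frac1{j!}\int\kappa_j\,du^{\otimes j}$$
in the signed measure $u$. Then $|\kappa_j|\le(C\alpha)^j\sqrt{j!}$.

*Proof.* Let $u$ have total variation at most one. Since $|1+w|\le e^{\operatorname{Re}w+|w|^2/2}$, the left side at $tu$ has modulus at most $e^{|t|\alpha+|t|^2\alpha^2/2}$ for complex $t$. Cauchy's estimate at $|t|=\sqrt j/\alpha$ gives $|\int\kappa_j\,du^{\otimes j}|\le(e^{3/2}\alpha)^j\sqrt{j!}$. Polarization at point masses costs a factor $j^j/j!\le e^j$. ∎

**Lemma 2.** Let $\sigma\ge1$, and let $f$ depend on the nodes and inputs in a set $W$ with $|W|\le c\tau^2$. Then $\mathbb E_\sigma|f|\le2\|f\|_2$, and
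$$\mathbb E_\sigma f=\mathsf Ef+\int\kappa_1T_1f+\frac12\int\kappa_2T_2f+O\big((|W|/\tau^2)^{3/2}\|f\|_2\big),$$
where $\kappa_1=\rho-1$ and $\kappa_2=\kappa_1\otimes\kappa_1-\Gamma$.

*Proof.* The configuration in $W$ has a bounded density $\Lambda$ relative to $\mathsf P$. Under intensity $1+u$, the expectation of $\Lambda$ is $e^{-\int u}\prod_z(1+\int\phi_zu)$. Thus $T_j\Lambda$ is the kernel of Lemma 1 with $b_z=\phi_z$, $\beta=-1$ and $\alpha=C/\tau$. It follows that
$$\frac1{j!}\int_{W^j}(T_j\Lambda)^2\le(C|W|/\tau^2)^j.$$
Average $f$ over the inputs, and apply the Fock representation and Cauchy–Schwarz. ∎

This expansion is related to Błaszczyszyn's factorial moment expansion [13].

**Lemma 3.** Let $W_a$ be disjoint sets with $\mathbb P_\sigma(X_z\in W_a)\le1/2$ for all $z,a$. If $f_a$ depends on the nodes and inputs in $W_a$, then $\operatorname{Var}_\sigma\sum_af_a\le3\sum_a\operatorname{Var}_\sigma f_a$.

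*Proof.* Fix a nonempty set of labels and a label $z$ in it. Let $g_a$ be the Hoeffding component of $f_a$ on that set. It has mean zero in the variable of node $z$. When $X_z\notin W_a$, it equals a function $v_a$ of the other variables, so $\mathbb Ev_a^2\le2\mathbb Eg_a^2$.

For $a\ne b$ we have $(g_a-v_a)(g_b-v_b)=0$, and hence $\mathbb Eg_ag_b=-\mathbb Ev_av_b$. Therefore
$$\mathbb E\Big(\sum_a g_a\Big)^2\le\sum_a\mathbb Eg_a^2+\sum_a\mathbb Ev_a^2\le3\sum_a\mathbb Eg_a^2.$$
Sum over the sets of labels. ∎

### A.2 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Averaging over the inputs preserves both means and reduces the variance. We may therefore assume that $F$ depends only on positions.

Apply Lemma 1 with $b_z=\phi_z-1/n$, $\beta=0$ and $\alpha=C/\sigma$. Call a kernel *centered* if it integrates to zero in each variable. The resulting $\kappa_j$ are centered. Put
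$$m_j(x)=\mathbb E_\infty F(x_1,\dots,x_j,X_{j+1},\dots,X_n),$$
and let $g_j$ be the projection of $m_j$ onto centered kernels. Expanding $\prod_z(1/n+b_z)$ as in [6], and using Hoeffding's decomposition, we get
$$\mathbb E_\sigma F-\mathbb E_\infty F=\sum_{j\ge2}\frac1{j!}\int\kappa_jg_j,\qquad \operatorname{Var}_\infty F=\sum_{j\ge1}\binom njn^{-j}\int g_j^2\ge\sum_{j\ge1} j^{-j}\int g_j^2.\tag{2}$$
The term $j=1$ vanishes by translation invariance.

To use locality, define
$$t_j(x)=\sum_{I\subseteq[j]}(-1)^{j-|I|}\,\mathbb E_\infty F(x_I,X_{j+1},\dots,X_n).$$
Its centered projection is also $g_j$. It vanishes outside the set $E_j$ of tuples of diameter at most $2Kr$, because no summand of $F$ involves two points farther apart than that.

Let $D_1$ translate $x_1$ by $(L/2,0)$. For $i\ge2$, let $D_i$ translate $x_i$ by $(0,L/2)$. The kernel
$$\tilde\kappa_j=\prod_{i=1}^j(\mathrm{Id}-D_i)\,(\kappa_j\mathbf 1_{E_j})$$
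is centered. Since $j\ge2$ and $L>8Kr$, any nonempty collection of these translations moves a tuple of $E_j$ out of $E_j$. Thus $\tilde\kappa_j=\kappa_j$ on $E_j$, and
$$\int\kappa_jg_j=\int\kappa_jt_j=\int\tilde\kappa_jt_j=\int\tilde\kappa_jg_j.$$
We also have $\int\tilde\kappa_j^2\le j!\,(C/\sigma^2)^j\,n(4\pi K^2r^2)^{j-1}$. Cauchy–Schwarz in (2) gives
$$|\mathbb E_\sigma F-\mathbb E_\infty F|^2\le\operatorname{Var}_\infty F\cdot\frac n{K^2}\sum_{j\ge2}\Big(\frac{CK^2}{\sigma^2}\Big)^j,$$
which proves the theorem. ∎

*Proof of Proposition 1.* The claim is trivial for bounded $\sigma$. Otherwise, apply Lemma 2 in both models to the total reward $f$ of the nodes in a unit square. We have $\int T_2f=U''(1)$. On the relevant window, (1) gives $\kappa_2=-1/(4\pi\sigma^2)+O(\sigma^{-4}+n^{-1})$ for the perturbed grid and $\kappa_2=-1/n$ for the RGG. Sum over the squares. ∎

### A.3 Proof of Theorem 2

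#### A.3.1 The network

Let $k=\lfloor K/2\rfloor$. Fix $p\in(0,1/3)$, with $(1-3p)\lambda>\lambda_c$ in the supercritical case. The input makes a node *blue*, *green*, a *seed* or *red* with probabilities $p$, $p$, $p/k^2$ and $1-3p$. Other nodes are idle. Seeds have level $0$.

1. In layer $l=1,\dots,k-1$, a red node without a level takes level $l$ if it has neighbors of level $l-1$. These are its parents, and it stores their number.
2. In layer $k$, each blue or green node $x$ computes its load $\ell(x)$, the number of neighbors of its own color minus $p\lambda$. It also counts its neighbors that have a level, which are its parents.
3. In layer $k+1$, these nodes divide their loads equally among their parents. A load with no parent is discarded.
4. In the next $k-1$ layers, levels $k-1,\dots,1$ in turn divide their accumulated loads equally among their parents. Blue and green loads are kept separate.

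A seed outputs the product of its blue and green totals, and other nodes output zero. Each step uses one multiplication by $\mathbf S$ and a bounded number of features.

Let $w_s(x)$ be the fraction of a load at location $x$ that reaches seed $s$. It depends only on the red nodes and seeds. It vanishes for $|x-s|>kr$, and $\sum_sw_s(x)\le1$.

Tile the torus with squares of side between $kr$ and $2kr$. The output in a square $Q$ is
$$f=\sum_{x\text{ blue}}\ \sum_{y\text{ green}}\ell(x)\ell(y)w(x,y),\qquad w(x,y)=\sum_{s\in Q}w_s(x)w_s(y)\in[0,1].$$
It depends on the $2kr$-neighborhood $W$ of $Q$.

#### A.3.2 Mean and variance

Under a Poisson law the colors are independent. By the Mecke formula, the mean of $f$ under intensity $1+u$ is
$$p^4\iint\bar w_u(x,y)\,(1+u(x))(1+u(y))\,\bar u(x)\bar u(y)\,dx\,dy,$$
where $\bar w_u$ is the mean of $w$ and $\bar u(x)=\int_{|y-x|\le r}u(y)\,dy$. Hence $\mathsf Ef=0$, $T_1f=0$, $T_2f\ge0$, and
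$$\frac12\int T_2f=p^4\lambda^2\,\mathsf E\sum_{s\in Q}\Big(\int w_s\Big)^2.\tag{3}$$

Let $\mathcal R_k$ be the set of locations joined to the origin by a path of at most $k$ edges with red interior vertices. We claim that $\mathsf E|\mathcal R_k|\ge ck^2$. For bounded $k$ this holds at every $\lambda$, because $\mathcal R_k$ contains a disc of radius $r$.

For large $k$ we use the theorem of Yao, Chen and Guo [14]. Add points $0$ and $x$ to a supercritical Poisson graph. For a suitable $C$, the probability that both belong to the infinite component and are more than $C|x|$ hops apart tends to zero as $|x|\to\infty$. By Harris's inequality, both belong to that component with probability bounded below. Integrating over $x$ proves the claim.

With probability $e^{-4p\lambda}$, independently of the red nodes, a seed at the origin has no other seed within distance $2kr$. In that case $w_0=1$ on $\mathcal R_k$. The Mecke formula now shows that (3) is at least $ck^4$.

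Next, split $f=\sum_{a,b}\xi_{ab}$ according to the unit cells containing $x$ and $y$. There are $O(k^4)$ terms, each with $\|\xi_{ab}\|_4\le C$. Given the non-blue nodes, the sums $\sum_b\xi_{ab}$ are centered and have bounded range of dependence in $a$. Given the non-green nodes, the same holds for $\xi_{ab}$ in $b$. Two applications of the Marcinkiewicz–Zygmund inequality give
$$\|f\|_4^2\le C\sum_a\Big\|\sum_b\xi_{ab}\Big\|_4^2\le C\sum_{a,b}\|\xi_{ab}\|_4^2\le Ck^4.$$

By (1), on $W^2$ we have $\kappa_2\le-1/(20\sigma^2)$ for the perturbed grid and $\kappa_2=-1/n$ for the RGG. When $k/\sigma$ and $\sigma/\sqrt n$ are small, Lemma 2 gives
$$\mathbb E_\infty f-\mathbb E_\sigma f\ge ck^4\Big(\frac1{20\sigma^2}-\frac1n\Big)-\frac{Ck^5}{\sigma^3}\ge\frac{c'k^4}{\sigma^2}.$$
It also gives $\mathbb Ef^2\le2\|f\|_4^2\le Ck^4$ in both models.

There are of order $n/k^2$ squares, and their windows split into a bounded number of disjoint families. The total mean gap is thus at least $cnk^2/\sigma^2$. By Lemma 3, both variances are at most $Cnk^2$. ∎

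### A.4 Proof of Theorem 3

#### A.4.1 Detection, and noise above $\sqrt n$

Suppose that $\sigma\to\infty$ and $\sigma\ll\sigma_n^*$. Use Theorem 2 with $K=2$ if $\lambda<\lambda_c$, and with $K=\lfloor c\sigma\rfloor$ if $\lambda>\lambda_c$. Chebyshev's inequality gives $\Delta_n\to1$.

If $\sigma$ is bounded, the number $M$ of nodes in a disc of radius $r+1$ satisfies
$$\log\mathbb Ee^{sM}\le\sum_{z\in\mathbb Z^2}\log\big(1+Ce^{s-c|z|^2}\big)\le Cs^2\qquad(s\ge1),$$
with constants depending on the bound. The maximum degree is then $O(\sqrt{\log n})$ with high probability, while in the RGG it has order $\log n/\log\log n$ [11, Ch. 6]. Passing to subsequences proves the detection statement.

For $\sigma\ge\sqrt n$ we have $|\phi_z-1/n|\le Cn^{-1}e^{-\sigma^2/n}$, so $\alpha=C/\sigma$ remains valid in Appendix A.2. Apply (2) to an indicator function of $G$, without localizing. This gives $\Delta_n^2\le\sum_{j\ge2}(Cn/\sigma^2)^j$, which tends to zero when $\sigma\gg\sqrt n$. This case also follows from [6].

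It remains to treat $\lambda<\lambda_c$ and $\sigma\gg n^{1/4}$. We group the large components into islands and show that large islands have nearly independent Poisson counts in both models. The finitely many remaining counts are then coupled.

Through Appendix A.4.3, $\mathbb P$ denotes either model, $\omega$ is the node configuration, and $\delta=\tau^{-2}=o(n^{-1/2})$. A quantity is *negligible* if it is $O(n^{-b})$ for every $b$.

#### A.4.2 Islands

Call a component *large* if it has more than $k_0$ nodes, where $k_0$ will be a large constant. Set $R=(k_0+1)r$. Link nodes of large components when they are within distance $R$, and call the resulting classes *islands*.

A *piece* is an island or a component with between $2$ and $k_0$ nodes. The latter pieces are called *small*. The *type* $H$ of a piece is its graph up to isomorphism. Let $N_H$ count pieces of type $H$, and let $m_H$ be their mean number per unit area under $\mathsf P$.

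**Tail of the island size.** Subcritical component sizes have a tail $Ce^{-\gamma j}$ with $\gamma>0$ [11, §10.1]. Let $S$ be the total size of the large components with a node in a given disc of radius $R$. Cover the disc by $M\asymp k_0^2$ cells of diameter $r$, each of which meets at most one component. With $t=\gamma/(2M)$, Jensen's inequality gives, for large $k_0$,
$$\mathsf Ee^{tS}\le1+Ce^{-\gamma k_0/2}\le e^{t/2}.$$

Reveal all components meeting the disc, and queue the nodes of the large ones. Repeat with the $R$-disc of each queued node. The unrevealed nodes remain Poisson on the unexplored region, so the number queued at each step is conditionally dominated by $S$. If at least $k$ nodes are ever queued, then at least $k$ are queued in the first $k$ steps. Therefore
$$\mathsf P(\text{an island of at least }k\text{ nodes meets the disc})\le e^{-tk/2},\qquad\sum_{|H|=k}m_H\le Ce^{-tk/2}.\tag{4}$$

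The event in (4) depends on a window of radius $O(kR)$. By Lemma 2 and a union bound, with probability $1-o(1)$ neither model has an island of more than $k_n=C_0\log n$ nodes, for large $C_0$. In that case
$$N=(N_H:\ |H|\le k_n,\ m_H>0)$$
determines $G$ almost surely, since all nodes outside pieces are isolated.

**Room for a piece.** Let $I$ be a set of $k\le k_n$ points that by itself forms a piece of type $H$. Let $B$ be its $r$-neighborhood.

- If $I$ is small, put $W=B$, and let $A$ be the event that $W$ contains no node.
- If $I$ is an island, let $W$ be its $R$-neighborhood, and let $A$ be the event that no node in $W$ belongs to a large component.

Put $A^\circ=A\cap\{\omega\cap B=\emptyset\}$ and $m(I)=\mathsf P(A^\circ)$. The set $I$ is a piece of $I\cup\omega$ exactly when $\omega\in A^\circ$, and then $N(I\cup\omega)=N(\omega)+e_H$.

Both events are decreasing and depend only on the $k_0r$-neighborhood $W'$ of $W$. On $A$ there are $O(k)$ nodes in $W$. Deleting them leaves all islands unchanged and changes the small counts by $O(k)$ in total.

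For an island, Harris's inequality gives $\mathsf P(A)\ge(1-Ce^{-\gamma k_0})^{Mk}$. Fix $k_0$ so large that this is at least $e^{-tk/32}$. Then
$$\mathsf P(A^\circ\mid A,\ \omega\setminus W)\le e^{tk/16}\,m(I)\quad\text{for every configuration outside }W.\tag{5}$$

To prove this, write $A=A_0\cap A_1$. Here $A_0$ says that $\omega\setminus B$ satisfies $A$, and $A_1$ says that no node in $B$ belongs to a large component. Both are decreasing. By the choice of $R$, the event $A_1$ depends only on $\omega\cap W$. Harris's inequality inside $W$ bounds the left side of (5) by
$$\frac{e^{-|B|}\,\mathsf P(A_0\mid\omega\setminus W)}{\mathsf P(A_0\mid\omega\setminus W)\,\mathsf P(A_1)}\le\frac{e^{-|B|}}{\mathsf P(A)}.$$
Since $m(I)\ge e^{-|B|}\mathsf P(A)$, (5) follows. For every piece we also have $m(I)\ge e^{-Ck}\ge n^{-C}$, so negligible errors remain negligible relative to $m(I)$.

**Mean counts.** For a tuple $\mathbf z$ of distinct labels, put $\phi_{\mathbf z}(\mathbf x)=\prod_i\phi_{z_i}(x_i)$, and let $\omega^{\mathbf z}$ be the configuration without those nodes. Define
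$$\mathbb E^I\Psi=\sum_{\mathbf z}\phi_{\mathbf z}(I)\,\mathbb E\Psi(\omega^{\mathbf z}).$$
Let $\int_H dI$ denote integration over $k$-tuples of type $H$, divided by $k!$. For bounded $h$,
$$\mathbb E[N_H\,h(N-e_H)]=\int_H\mathbb E^I[\mathbf 1_{A^\circ}h(N)]\,dI,\qquad \mu_H:=nm_H=\int_Hm(I)\,dI.\tag{6}$$

Under $\mathbb E^I$, the density for having exactly the other nodes $\mathbf x=(x_1,\dots,x_j)$ in $W'$ is
$$\sum_{\mathbf z}\phi_{\mathbf z}(I,\mathbf x)\prod_{z\notin\mathbf z}\Big(1-\int_{W'}\phi_z\Big)=e^{-|W'|}\big(1+O((j+k)^2\delta)\big)$$
for $j\le\log^2n$, by (1). Larger $j$ contribute negligibly. Harris's inequality gives $\mathsf E[j^2\mathbf 1_{A^\circ}]\le Ck^2m(I)$. Hence
$$\mathbb EN_H=\mu_H\big(1+O(k^2\delta)\big).\tag{7}$$

#### A.4.3 Inserting a piece

The number of nodes is fixed, so we use isolated nodes as a supply from which to build a piece.

Let $q=e^{-\lambda}$, and let $\iota_z$ indicate that node $z$ is isolated. Let $v_z$ be the $\phi_z$-mass of the locations farther than $r$ from all nodes. For a small constant $\epsilon_0$, define
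$$J(x)=\sum_z\frac{\iota_z\phi_z(x)}{\max(v_z,q/2)},\quad\text{clipped to }[1-\epsilon_0,1+\epsilon_0].$$
Moving one node changes a bounded number of the $\iota_z$, and changes $(v_z)$ by $O(1)$ in $\ell^1$. The resulting change in $J$ therefore satisfies
$$|\Delta J|\le\sum_z\epsilon_z\phi_z,\qquad\sum_z\epsilon_z\le C,\tag{8}$$
for some $\epsilon_z\ge0$. In particular, $|\Delta J|\le C\delta$.

Let $\mathcal E$ be the event that all $v_z$ and all $\sum_z\iota_z\phi_z(x)$ lie within $\epsilon_0q/10$ of $q$. We check that $\mathbb P(\mathcal E^c)$ is negligible. Each of these quantities has mean $q+O(\delta)$ and changes by $O(\delta)$ when one node moves. Truncating the Gaussian displacements and kernels at $\sigma\log n$ has negligible effect. After truncation, each quantity depends on $O(\delta^{-1}\log^2n)$ independent nodes. McDiarmid's inequality and a union bound then apply. Grid values of $x$ suffice, because $\sum_z|\nabla\phi_z|\le C/\sigma$.

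Write $J(\mathbf x)=\prod_iJ(x_i)$. For $E\in\{A,A^\circ\}$, put
$$Z(E)=\sum_{j\ge0}\frac1{j!}\int_{W^j}\mathbf 1_E\big(\mathbf x\cup(\omega\setminus W)\big)J(\mathbf x)\,d\mathbf x.$$
Both sums are at least one. Define the insertion weight
$$a(I)=\mathbf 1_A\,J(I)\,\frac{Z(A^\circ)}{Z(A)}.$$
All products have $O(k)$ factors. If $J\equiv1$, the ratio is the left side of (5). Choosing $\epsilon_0$ small therefore ensures
$$a(I)\le Ce^{tk/8}m(I).\tag{9}$$
For small pieces, (9) is immediate.

Fix $\epsilon>0$. Let $\Xi$ be an independent random vector supported on the finitely many small types, with $\mathbb P(\Xi=\xi)\propto e^{-\|\xi\|_1/(\epsilon\sqrt n)}$ on integer vectors.

**Lemma 4.** Let $|H|=k\le k_n$. Let $P$ be the law of $N$ if $H$ is small, and the law of $N+\Xi$ if $H$ is an island type. Then
$$\mathcal I_H:=\sum_g\Big(\sqrt{(g_H+1)P(g+e_H)}-\sqrt{\mu_HP(g)}\Big)^2\le Ck^4e^{tk/4}m_H.$$
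The sum is over $g$ with $g_H\ge0$. The constant depends on $\epsilon$ only in the island case.

*Proof.* Let $h_g(\omega)$ be the conditional probability that the vector in question equals $g$. Write $u_g\approx u'_g$ if $u_g=e^{O(k^2/\sqrt n)}u'_g$ up to errors whose absolute sum over $g$ is negligible. We first show that
$$\mathbb E^I[\mathbf 1_{A^\circ}h_g]\ \approx\ \mathbb E\big[\mathbf 1_{\{\omega\cap W=\emptyset\}}\,h_g\,J(I)Z(A^\circ)\big]\ \approx\ \mathbb E[a(I)h_g].\tag{10}$$

Decompose each outer expression according to the labels $\mathbf z$ and positions $\mathbf x$ of the $O(k)$ nodes in $W$. On the left, include the fixed points $I$ in $\mathbf x$. Each expression becomes an integral, over the free positions, of
$$\sum_{\mathbf z}\phi_{\mathbf z}(\mathbf x)\,\mathbb E\big[\mathbf 1_{\{\omega^{\mathbf z}\cap W=\emptyset\}}\Psi_{\mathbf z,\mathbf x}(\omega^{\mathbf z})\big].$$
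Here $\Psi_{\mathbf z,\mathbf x}$ is the original integrand, evaluated with those nodes at those positions.

Discard $\omega^{\mathbf z}$ if no placement of the nodes $\mathbf z$ satisfies $\mathcal E$. Summed over $g$, this costs at most $e^{Ck}\mathbb P(\mathcal E^c)$, which is negligible. In the remaining configurations, $v_z\ge q/2$ and no clipping occurs, for any placement.

Call a node *spare* if it is isolated and farther than $r$ from $W$. Let $V_{\mathbf z}$ be the probability, given $\omega^{\mathbf z}$, that all nodes $\mathbf z$ are spare. Place these nodes one at a time. Each allowed region differs by area $O(k)$ from the region defining $v_z$, so
$$V_{\mathbf z}=e^{O(k^2\delta)}\prod_iv_{z_i}.$$
Multiply inside the expectation by $\mathbf 1\{\mathbf z\text{ spare}\}/V_{\mathbf z}$, which has conditional mean one. Then restrict to $\omega\in\mathcal E$, again at negligible cost.

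We can now remove the dependence of $\Psi_{\mathbf z,\mathbf x}$ on $\mathbf z$, using three observations.

- Spare nodes affect none of $A$, $A^\circ$ and $N$, whatever the content of $W$.
- On $A$, emptying $W$ changes $h_g$ by a factor $e^{O(k/\sqrt n)}$. For islands this follows from the law of $\Xi$. For small pieces $W$ is already empty.
- By (8), moving the nodes $\mathbf z$ changes $J(I)Z(A^\circ)/Z(A)$ by a factor $e^{O(k^2\delta)}$.

Only $O(k)$ isolated nodes fail to be spare, and distinctness excludes only $O(k)$ labels at each step. Thus, on $\mathcal E$,
$$\sum_{\mathbf z\text{ spare}}\frac{\phi_{\mathbf z}(\mathbf x)}{V_{\mathbf z}}=e^{O(k^2\delta)}J(\mathbf x).$$
Integrating the free positions produces $J(I)Z(A^\circ)$ on the left of (10). On the right it produces $Z(A)\cdot J(I)Z(A^\circ)/Z(A)$. Restoring $\mathcal E^c$ has negligible cost, and (10) follows.

Put $a_H=\int_Ha(I)\,dI$. By (6) and (10),
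$$(g_H+1)P(g+e_H)\approx\mathbb E[a_Hh_g],\tag{11}$$
with errors negligible relative to $\mu_H$. Summing over $g$ and using (7) gives $\mathbb Ea_H=\mu_H(1+O(k^2/\sqrt n))$.

To bound the variance of $a_H$, move one node and consider the translates $y+I$ of a fixed shape. The old or new position lies in $y+W'$ only for a set of $y$ of area $O(k)$. For the other $y$, only $J$ changes, so the relative change in $a(y+I)$ is at most $Ck\sup_{y+W}|\Delta J|$. Since $W$ is a union of $k$ discs of bounded radius, (8) gives
$$\int\sup_{y+W}|\Delta J|\,dy\le Ck.$$
By (9), the total change in $a_H$ is at most $Ck^2e^{tk/8}m_H$. The Efron–Stein inequality yields
$$\mathbb E(a_H-\mu_H)^2\le Cnk^4e^{tk/4}m_H^2.$$
Finally, (11), the triangle inequality and Jensen's inequality give
$$\mathcal I_H\le C\frac{k^4\mu_H}{n}+C\frac{\mathbb E(a_H-\mu_H)^2}{\mu_H}\le Ck^4e^{tk/4}m_H.\qquad∎$$

#### A.4.4 Comparing the two models

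**Smoothness of the counts.** Fix a type $H$. Adding a node changes $N_H$ by a bounded amount, determined within a bounded distance of that node. Hence $\operatorname{Var}N_H=O(n)$. By Lemma 4, (7) and Cauchy–Schwarz,
$$\sum_g|P(g+e_H)-P(g)|\le\frac{\sqrt{2\mathcal I_H(\mathbb EN_H+\mu_H)}+\mathbb E|N_H-\mu_H|}{\mu_H}=O(n^{-1/2}).\tag{12}$$
Apply this to the small types. It shows that adding $\Xi$ changes the law of $N$ by at most $C\epsilon$ in total variation, with $C$ independent of $\epsilon$.

**Large islands.** Let $P$ be the law of $N+\Xi$. Split this vector into a head, containing the types with $|H|\le k_1$, and a tail, where $k_1>k_0$ is a constant. Let $P'$ be the law of the head. Let $\Pi$ be the product of the Poisson laws with means $\mu_H$ over the tail. It is the same for both models.

We use the Poisson Poincaré inequality, as in the Fisher information method of Kontoyiannis, Harremoës and Johnson [15]:
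$$\operatorname{Var}_\Pi f\le\sum_H\mu_H\,\mathbb E_\Pi\big(f(\cdot+e_H)-f\big)^2.$$
Apply it to $f=\sqrt{P/\Pi}$ at each value of the head, and sum over these values. For $f\ge0$ we have $\mathbb E_\Pi(f-\sqrt{\mathbb E_\Pi f^2})^2\le2\operatorname{Var}_\Pi f$. Lemma 4 and (4) therefore give
$$d_{\rm TV}(P,P'\otimes\Pi)^2\le2\sum_{k_1<|H|\le k_n}\mathcal I_H\le C_\epsilon\sum_{k>k_1}k^4e^{-tk/4}.$$
Choose $k_1$ so that this is at most $\epsilon^2$. It remains to show that the two head laws are $o(1)$ apart.

**Coupling the heads.** Take $n$ independent uniform points $Y$ and match them to the grid. By the Ajtai–Komlós–Tusnády theorem [16], the matching can be chosen with $\mathbb E\sum_z|Y_z-z|\le Cn\sqrt{\log n}$. The unlabelled points $X'_z=Y_z+\sigma\eta'_z$ have the RGG law.

Given $Y$, couple each $X'_z$ maximally with $X_z$, independently over $z$. The expected number of pairs with $X_z\ne X'_z$ is at most $Cn\sqrt{\log n}/\sigma=o(n)$.

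Fix $H$ and put $D=N_H(X)-N_H(X')$. Deleting pair $z$ changes $D$ by a bounded amount. The change is zero unless that pair disagrees, or $X_z$ lies within a bounded distance of a point of another disagreeing pair. Since $\rho\le C$, Efron–Stein gives
$$\mathbb E\operatorname{Var}(D\mid Y)=o(n).$$

Next, $\mathbb E[N_H(X)\mid Y]$ is constant, while $\Phi(Y)=\mathbb E[N_H(X')\mid Y]$ is a symmetric function of i.i.d. points. Delete one of these points, and let $\rho'$ be the conditional intensity of the other $n-1$ nodes of $X'$. For every $x$ we have $\mathbb E|\rho'(x)-1|\le C\sqrt\delta$.

By Le Cam's Poisson approximation, the conditional law of these nodes in a bounded disc is within expected total variation $O(\sqrt\delta)$ of $\mathsf P$. The change in $\Phi$ on restoring the deleted point is bounded, so it converges in $L^2$ to a constant, the mean effect of adding a node under $\mathsf P$. Efron–Stein gives $\operatorname{Var}\Phi=o(n)$.

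Finally, (7) gives $\mathbb ED=O(n\delta)=o(\sqrt n)$, because $\sigma\gg n^{1/4}$. Thus $D/\sqrt n\to0$ in probability. Using the same $\Xi$ in both models, the heads differ by $o(\sqrt n)$ in probability.

We upgrade this to total variation by a standard smoothing argument (compare [17]). Add to each head coordinate an independent uniform integer in $[0,\epsilon'\sqrt n]$. By (12), this changes each head law by at most $C(\epsilon,k_1)\epsilon'$. By the coupling, the two smoothed laws are $o(1)$ apart. Letting $\epsilon'\to0$ shows that the head laws are $o(1)$ apart.

Combining the three steps gives $\limsup_n\Delta_n(\sigma_n)\le C\epsilon$. Since $\epsilon$ was arbitrary, Theorem 3 follows. ∎

## References

[1] M. Eisen and A. Ribeiro, "Optimal wireless resource allocation with random edge graph neural networks," *IEEE Trans. Signal Process.*, 2020.

[2] R. Garcia Camargo, Z. Wang and A. Ribeiro, "Graph neural networks in large scale wireless communication networks: Scalability across random geometric graphs," arXiv:2510.00896.

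[3] R. Garcia Camargo, Z. Wang and A. Ribeiro, "Limit analysis of graph neural networks with wireless conflict graphs," arXiv:2606.03794.

[4] R. Garcia Camargo, Z. Wang and A. Ribeiro, "Scalability of graph neural network policies in wireless communication networks," arXiv:2609.06066.

[5] S. Ghosh, N. Miyoshi and T. Shirai, "Disordered complex networks: Energy optimal lattices and persistent homology," arXiv:2009.08811.

[6] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341.

[7] B. Roos, "On Bobkov's approximate de Finetti representation via approximation of permanents of complex rectangular matrices," *Proc. Amer. Math. Soc.*, 2015.

[8] Y. Peres and A. Sly, "Rigidity and tolerance for perturbed lattices," arXiv:1409.4490.

[9] O. Yakir, "Recovering the lattice from its random perturbations," arXiv:2002.01508.

[10] Y. Wang, E. Newby, Y. Jiao, S. Torquato and R. Albert, "Encoding hyperuniformity in geometric networks: Structural signatures and diffusion dynamics," arXiv:2610.24317.

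[11] M. Penrose, *Random Geometric Graphs*, Oxford University Press, 2003.

[12] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[13] B. Błaszczyszyn, "Factorial moment expansion for stochastic systems," *Stochastic Process. Appl.*, 1995.

[14] C.-L. Yao, G. Chen and T.-D. Guo, "Large deviations for the graph distance in supercritical continuum percolation," *J. Appl. Probab.*, 2011.

[15] I. Kontoyiannis, P. Harremoës and O. Johnson, "Entropy and the law of small numbers," *IEEE Trans. Inf. Theory*, 2005.

[16] M. Ajtai, J. Komlós and G. Tusnády, "On optimal matchings," *Combinatorica*, 1984.

[17] A. Röllin and N. Ross, "Local limit theorems via Landau–Kolmogorov inequalities," *Bernoulli*, 2015.
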